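# The Modified EM Algorithm for Nonparametric Mixtures of Regressions Can Oscillate Forever

Claude

*Autonomous unpublished manuscript*

Nonparametric mixtures of regressions are commonly fitted by the modified EM algorithm of Huang, Li, and Wang (2013), who showed that a given iteration does not lower the local likelihood asymptotically. We show that this property cannot be made uniform over iterations and does not lead to convergence. For every number of components $C\ge12$ and every kernel in a class containing the Epanechnikov kernel, we construct a smooth, identifiable, correctly specified model and an open set of initial values away from the truth. Neither depends on the sample size $n$ or the bandwidth $h$. If $h\to0$ and $nh/\log n\to\infty$, then with probability tending to one the algorithm oscillates forever from each of these initial values, without degenerating. In every stretch of order $1/h$ iterations, the log-likelihood per observation falls by an arbitrarily large prescribed amount. Hence no continuous objective is strictly increased by the algorithm away from its fixed points. The same holds when three components are fitted to a suitable six-component model.

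KEY WORDS: Ascent property; Counterexample; EM algorithm; Kernel regression; Threshold dynamics.

## 1. INTRODUCTION

The convergence theory of the EM algorithm rests on the fact that no iteration lowers the likelihood (Dempster, Laird, and Rubin 1977; Wu 1983). Huang, Li, and Wang (2013), hereafter HLW, studied normal mixtures whose proportions, means, and variances are smooth functions of a covariate. They combined a global E-step with a kernel-weighted M-step and proved an asymptotic form of the ascent property. They also appealed to this property for fits with the wrong number of components, which model selection requires. The scheme remains in use (Xiang and Yao 2018; Skhosana and Yao 2026; Zhao, Greenwood, and Zhang 2026).

It is well known that smoothing invalidates the usual proof of ascent. This happens for the smoothed EM algorithm of Silverman et al. (1990) and for the algorithm of Benaglia, Chauveau, and Hunter (2009). Levine, Hunter, and Chauveau (2011) altered the latter so that it increases a smoothed likelihood. For the algorithm of HLW, one might hope that no alteration is needed, because the effect of smoothing should vanish with the bandwidth. To our knowledge, this has been neither proved nor refuted.

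In this article we refute it. In our example all true parameters are constant, except for one variance that is linear in the covariate. The fitted functions develop a transition of width comparable to the bandwidth, and this transition travels back and forth forever. The resulting loss of likelihood does not shrink with the bandwidth. By contrast, the likelihood still increases along the nonconvergent generalized EM sequence of Boyles (1983), and along EM sequences attracted to the bad local maxima of Jin et al. (2016).

The construction borrows three ideas. Alternating local averaging with thresholding moves interfaces, as in Merriman, Bence, and Osher (1994). A second variable can reverse the direction of a front, as in nongradient reaction–diffusion systems (Hagberg and Meron 1994). Fitted components can be trapped at distant clusters, as in Jin et al. (2016). Our contribution is to realize these effects within the modified EM algorithm and to control the sample iteration for infinite time.

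Section 2 recalls the model and the algorithm. Section 3 states the results, Section 4 gives the construction, and Section 5 discusses its scope. Conditions and proofs are in the Appendix.

## 2. MODEL AND ESTIMATION PROCEDURE

### 2.1 Model Definition

For $\theta=(\pi_c,m_c,\sigma_c^2)_{c\le C}$, let $p(y|\theta)=\sum_c\pi_c\phi(y|m_c,\sigma_c^2)$, where $\phi(\cdot|m,\sigma^2)$ is the normal density. We observe independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$. The covariate has density $f$ on $[0,1]$, and

$$Y|_{X=x}\sim\sum_{c=1}^{C_0}\pi_c^*(x)\,N\{m_c^*(x),\sigma_c^{*2}(x)\}.\tag{2.1}$$

A $C$-component fit is correctly specified when $C=C_0$. With $K_h(\cdot)=h^{-1}K(\cdot/h)$, the global and local log-likelihoods are

$$\mathcal L_n\{\theta(\cdot)\}=\sum_i\log p\{Y_i|\theta(X_i)\},\qquad \ell_n(\theta;x)=\sum_iK_h(X_i-x)\log p(Y_i|\theta).$$

### 2.2 The Modified EM Algorithm

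Let $r_c(y;\theta)=\pi_c\phi(y|m_c,\sigma_c^2)/p(y|\theta)$ and $T(y)=(1,y,y^2)$. Component $c$ is determined by its moment vector $S_c=\pi_c(1,m_c,m_c^2+\sigma_c^2)$. In these coordinates, Equations (3.3) and (3.7)–(3.9) of HLW read

$$S_c^{(l+1)}(x)=\frac{\sum_iK_h(X_i-x)\,r_c\{Y_i;\theta^{(l)}(X_i)\}\,T(Y_i)}{\sum_iK_h(X_i-x)}.\tag{2.2}$$

We use the observed covariates as grid points, as HLW allow, and let (2.2) define the iterates at every $x$. Our results also hold with linear interpolation from a grid of $[0,1]$ with mesh $o(h)$.

Theorem 3 of HLW concerns a given $x$ and a given continuously differentiable iterate. It states that if $h\to0$ and $nh\to\infty$, then in probability

$$\liminf_{n\to\infty}n^{-1}\big[\ell_n\{\theta^{(l+1)}(x);x\}-\ell_n\{\theta^{(l)}(x);x\}\big]\ge0.\tag{2.3}$$

## 3. FAILURE OF ASCENT AND CONVERGENCE

**Theorem 1.** Fix $f$ and $K$ satisfying Conditions A and B in the Appendix, and fix $\Lambda>1$. Let either $C=C_0\ge12$ or $(C,C_0)=(3,6)$. There exist constants $\varepsilon,A>0$ and

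- a model (2.1) with constant positive proportions, distinct constant means, and positive variances, of which one is linear in $x$ and the others are constant, and
- a $C$-component initial value $\theta^0(\cdot)$ with constant proportions, constant variances, and linear means,

with the following property. Suppose that $h\to0$ and $nh/\log n\to\infty$. With probability tending to one, simultaneously for all initial values with $\sup_x\|\theta^{(0)}(x)-\theta^0(x)\|\le\varepsilon$:

(i) All iterates take values in a fixed compact set on which proportions and variances are positive.

(ii) For each $x\in[1/3,1-4h]$, every block of $\lceil A/h\rceil$ consecutive iterations contains an $l$ with

$$n^{-1}\big[\ell_n\{\theta^{(l+1)}(x);x\}-\ell_n\{\theta^{(l)}(x);x\}\big]\le-\Lambda.$$

(iii) Every such block contains $l<l'$ with

$$n^{-1}\big[\mathcal L_n(\theta^{(l')})-\mathcal L_n(\theta^{(l)})\big]\le-\Lambda\quad\text{and}\quad\sigma_2^{2(l')}(x)\ge\Lambda\,\sigma_2^{2(l)}(x)\ \text{ on }[1/3,1-4h].$$

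The true mean functions never meet, so the model is identifiable by Theorem 1 of HLW. If $f$ is twice continuously differentiable and $nh^5=O(1)$, their Conditions A–G hold as well.

Theorem 1 does not contradict (2.3) for a fixed $l$. It shows that (2.3) can fail within $O(1/h)$ iterations, which is $O(n^{1/5})$ at the usual bandwidth, and then fail again indefinitely. Replacing the likelihood by another objective does not help.

**Corollary 1.** View (2.2) as a map $F$ on the vectors $\{\theta(X_i)\}_{i\le n}$ with positive proportions and variances. In the setting of Theorem 1, with probability tending to one, no limit point of the iterates is a fixed point of $F$. Moreover, no continuous function $\Psi$, even one depending on the data and on $h$, satisfies $\Psi(F\theta)>\Psi(\theta)$ whenever $F\theta\ne\theta$.

## 4. CONSTRUCTION OF THE EXAMPLE

### 4.1 A Threshold System

For a function $g$ on $[0,1]$, write

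$$\bar g(x)=\int_0^1K_h(x-s)g(s)\,ds\Big/\int_0^1K_h(x-s)\,ds.$$

Let $G(t)=\int_t^\infty K$, and choose $d\in(0,1/8]$ with $G(2d)>1/3$. Put

$$a_0=\frac{dK(1/2)}4,\qquad\omega_*=\frac{a_0}{8K(0)},\qquad\tau=\frac{K(1-d/2)\,\omega_*}4,\qquad c_0=\frac1{20K(0)},$$

and $a(x)=a_0(x-1/4)$. Note that $a_0\le1/32$ and $\tau\le a_0/32$.

Given $\beta,\kappa,\eta>0$, consider measurable functions $u_l,w_l,z_l:[0,1]\to[0,1]$ that obey the following rules at every point:

$$u_{l+1}=\begin{cases}1&\text{if }\bar u_l-\frac12+\beta(\bar z_l-\frac14)>\eta,\\0&\text{if }\bar u_l-\frac12+\beta(\bar z_l-\frac14)<-\eta,\end{cases}\tag{4.1}$$

$$w_{l+1}=\begin{cases}1&\text{if }\bar w_l>a+\kappa\bar u_l+\eta,\\0&\text{if }\bar w_l+\tau\bar z_l<a+\kappa\bar u_l-\eta,\end{cases}\tag{4.2}$$

$$z_{l+1}=\begin{cases}1&\text{if }\bar w_l>2\tau,\\0&\text{if }\bar w_l<\tau/2.\end{cases}\tag{4.3}$$

Values not prescribed by the rules are arbitrary. This freedom will absorb all approximation and sampling errors. The initial condition is

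$$u_0=1\text{ on }[0,\tfrac12-\eta),\qquad u_0=0\text{ on }(\tfrac12+\eta,1],\qquad w_0=z_0=0.\tag{4.4}$$

**Definition.** A *sweep* is a run of indices $k=l,\dots,l'$ with points $x_k$ such that $u_k=1$ on $[0,x_k-h]$, $u_k=0$ on $[x_k+h,1]$, and

$$x_l\le0.3,\qquad x_{l'}\ge1-2h,\qquad x_{k+1}-x_k\ge c_0\beta h\quad(l\le k<l').$$

**Proposition 1.** Assume Condition B. For every sufficiently small $\beta>0$ there exist $\eta\in(0,\beta^2)$ and $\kappa_0,A,h_0>0$ with the following property. If $\kappa\ge\kappa_0$ and $h\le h_0$, then every solution of (4.1)–(4.4) has a sweep in every block of $\lceil A/h\rceil$ consecutive indices.

The mechanism is as follows. Left alone, the region where $u=1$ shrinks. When it uncovers the point $1/4$, where $a$ changes sign, $w$ switches on. Then $z$ switches on and makes the region expand. Since $w$ must vanish near this region, it is eventually squeezed out at $x=1$, and the cycle restarts.

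### 4.2 A Six-Component Mixture

For small $\alpha,\delta,\gamma>0$, let $y_W=\sqrt\delta/(1+\sqrt\delta)$. The *core* is the following mixture of three anchors and three light satellites.

| True component | Weight proportional to | Mean | Variance divided by $\gamma$ |
|---|---|---|---|
| Anchor 1 | $1/\alpha$ | $\mu_1=4$ | $4-4\alpha-3\alpha^2$ |
| Anchor 2 | $1$ | $\mu_2=0$ | $\delta\{9+2a(x)-\tau\}/10$ |
| Anchor 3 | $1$ | $\mu_3=1$ | $1-\tau/10$ |
| Satellite U | $\gamma/8$ | $-4$ | $1$ |
| Satellite W | $\gamma/\{10(1-y_W)^2\}$ | $y_W$ | $1$ |
| Satellite Z | $\gamma\alpha$ | $2$ | $1$ |

We place one fitted component at each anchor and write its variance as $\gamma V_c$. As $\gamma\to0$, the E-step gives a point $y$ to the component with the smallest score $(y-\mu_c)^2/V_c$. A satellite is too light to move a mean, but it changes $V_c$ by a fixed amount.

Let $u$ be the share of U given to component 2, the rest going to component 1. Let $w$ be the share of W given to component 3 rather than 2, and $z$ the share of Z given to component 3 rather than 1. In the limit, the M-step gives

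$$\begin{aligned}V_1/4&=1+\alpha(1-2\bar u)+\alpha^2(\tfrac14-\bar z),\\V_2&=2\bar u+\delta\{1+(2a-\tau-\bar w)/10\},\\V_3&=1+(\bar w-\tau)/10+\alpha\bar z.\end{aligned}\tag{4.5}$$

The Appendix shows that the next E-step obeys (4.1)–(4.3) with $\beta=\alpha^2/(2+2\alpha)$ and $\kappa=10/\delta$. A sweep raises $V_2$ from about $\delta$ to about 2. This costs a multiple of $\log(1/\delta)$ in log-likelihood per observation, while the lower bound on the speed of the sweep does not depend on $\delta$.

### 4.3 Matching the Number of Components

The core has three more true components than fitted ones. To obtain a correctly specified model, we add a distant mixture with the opposite imbalance. Its fitted components must stay nondegenerate forever, despite smoothing and sampling error. Since smoothing averages moment vectors, a convex trapping set is enough.

**Proposition 2.** There exist a six-component normal mixture with distinct means, and a compact convex set $\mathcal B$ of moment vectors of nine components with positive weights and variances, such that the population EM map $S\mapsto[\mathrm E\{r_c(Y;S)T(Y)\}]_{c\le9}$ sends $\mathcal B$ into its interior.

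Here and in the proofs, weights need not sum to one, since $r_c$ is unchanged by a common rescaling.

## 5. DISCUSSION

Under the regularity conditions of HLW, asymptotic ascent at each fixed iteration is compatible with large losses of likelihood that recur forever. A general convergence theorem must therefore restrict the initial value or the model, or change the algorithm.

The example has limitations. Its constants are extreme, and it says nothing about how often oscillation occurs in practice. The initial value has the parametric form that HLW recommend, but it is far from the truth, and we do not claim that it maximizes a parametric likelihood. Convergence from initial values near the truth is not excluded. We do not know whether a correctly specified example exists with $2\le C\le11$.

## APPENDIX: TECHNICAL CONDITIONS AND PROOFS

**Regularity Conditions**

A. The density $f$ is continuous and positive on $[0,1]$.

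B. The kernel $K$ is a symmetric Lipschitz density on $\mathbb R$. It is positive on $(-1,1)$, zero elsewhere, and nonincreasing on $[0,1]$.

### Proof of Proposition 1

We use the variable $t=x/h\in[0,N]$, where $N=1/h$. The denominator in $\bar g$ lies in $[1/2,1]$ and equals 1 on $[1,N-1]$. Put $\rho=\beta^{2/3}$, so that $\rho^2=o(\beta)$ and $\beta=o(\rho)$, and put $\kappa_0=3/G(1-\rho)$. We take $\beta$ small, then $\eta$ small, then $N$ large. Constants in $O(\cdot)$ depend only on $K$.

Call time $l$ *quiet* if $w_l\equiv z_l\equiv0$. Say that $u$ has a *front* at $\xi$ if $u=1$ on $[0,\xi-\rho]$, $u=0$ on $[\xi+\rho,N]$, and $\int u=\xi$. We use two elementary facts.

- Since $K$ is Lipschitz, changing $u$ on an interval of length $O(e)$ without changing its integral changes $\bar u$ by $O(e^2)$.
- Since $K$ is symmetric and unimodal, the $K$-mass of an interval of given length is nonincreasing in the distance of its center from 0.

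*Step 1: Motion of a front.* Suppose that $u_l$ has a front at $\xi_l\in[3,N-1-\rho]$. Then $\bar u_l=\bar g+O(\rho^2)$, where $g=1_{[0,\xi_l]}$. For $t\le\xi_l+\rho$ we have $\bar g(t)=G(t-\xi_l)$.

For $t\ge\xi_l+\rho$ we have $\bar g(t)\le G(\rho)$. Indeed, let $y=t-\xi_l$. If $y>1$, then $\bar g(t)=0$. If $y\in[\rho,1]$, the kernel gives mass $G(y)\le G(\rho)$ to $[0,\xi_l]$, and mass at least $\int_{-y}^{1+\rho-y}K\ge1-G(\rho)$ to $[\xi_l,N]$.

Since $\beta=o(\rho)$, rule (4.1) gives $u_{l+1}=1$ for $t\le\xi_l-\rho$ and $u_{l+1}=0$ for $t\ge\xi_l+\rho$. In between, $\bar z_l$ is Lipschitz, so the expression in (4.1) equals

$$-K(0)(t-\xi_l)+\beta\{\bar z_l(\xi_l)-\tfrac14\}+O(\rho^2).$$

Hence $u_{l+1}$ passes from 1 to 0 within an interval of length $O(\rho^2)$, and it has a front at

$$\xi_{l+1}=\xi_l+\beta\{\bar z_l(\xi_l)-\tfrac14\}/K(0)+O(\rho^2).\tag{A.1}$$

In particular, $|\xi_{l+1}-\xi_l|\le\rho$. The front moves left by at least $c_0\beta$ if $z_l\equiv0$, and right by at least $c_0\beta$ if $\bar z_l(\xi_l)\ge1/3$.

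For $t\le\xi_l+1-2\rho$ we have $\kappa\bar u_l\ge\kappa G(1-\rho)\ge3$. Thus (4.2) gives

$$w_{l+1}=0\quad\text{on }[0,\xi_{l+1}+1-3\rho].\tag{A.2}$$

Let $I_l=[\xi_l+1+2\rho,\ \xi_l+1+d]$. Then $\bar u_l=0$ on $I_{l+1}$ and to its right. For $\lambda,\lambda'\ge0$ with $|\lambda-\lambda'|\le1/8$, we have

$$w_l=1\text{ on }I_l+\lambda\quad\Longrightarrow\quad w_{l+1}=1\text{ on }I_{l+1}+\lambda',\tag{A.3}$$

provided both intervals lie in $[0,N]$. This is because any two points of these intervals are within $1/2$ of each other, so that $\bar w_l\ge K(1/2)d/2=2a_0>a+\eta$ on the second interval.

*Step 2: A front forms.* As long as $u_l=1$ on $[0,N/3]$, a quiet time is followed by a quiet time. Indeed, $\kappa\bar u_l\ge3$ on that interval, and $a>\eta$ outside it.

Define $v$ by $G(-v)=1/2+\beta/4$, so that $v\sim\beta/\{4K(0)\}$. Let

$$\xi_l^-=\sup\{t:u_l=1\text{ on }[0,t)\},\qquad\xi_l^+=\inf\{t:u_l=0\text{ on }(t,N]\}.$$

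At quiet times, comparison with step functions gives

$$\xi^-_{l+1}\ge\xi^-_l-v-O(\eta),\qquad\xi^+_{l+1}\le\xi^+_l-v+O(\eta).$$

By (4.4) and induction, all times $l\le2N$ are quiet, with $\xi_l^\pm\in[0.4N,0.6N]$ and $0\le\xi_l^+-\xi_l^-=O(\eta N)$.

Over the first $\lfloor N\rfloor$ steps, $\xi^-$ therefore decreases on average by at least $v-O(\eta)$. So for some $l<N$ there is a point $t=\xi_l^--v+O(\eta)$ with $u_{l+1}(t)<1$. By (4.1), $\bar u_l(t)\le1/2+\beta/4+\eta$. The interval $[0,\xi_l^-]$ alone contributes $1/2+\beta/4+O(\eta)$ to this average. Hence the integral of $u_l$ over $[\xi_l^-,\xi_l^-+1-2v]$ is at most $O(\eta)/K(1-v/2)$. For small $\eta$ it follows that, for all $t$,

$$G(t-\xi)-\rho^2\le\bar u_l(t)\le G(t-\xi)+G(\chi-t)+\rho^2,\qquad\chi-\xi\ge1-2v,\tag{A.4}$$

where $\xi=\xi_l^-$ and $\chi=\xi+1-2v$.

Property (A.4) propagates. Its lower bound gives $u_{l+1}=1$ for $t<\xi-v-O(\rho^2)$. Its upper bound is nondecreasing in the distance of $t$ from $(\xi+\chi)/2$. At $t=\xi-y$ with $0\le y\le v$, it equals $G(-y)+O(\rho^2)$, because $G(1-2v)=O(\beta^2)$. Hence $u_{l+1}=0$ on $[\xi-y,\chi+y]$ for some $y=v-O(\rho^2)$.

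Replacing the transition of $u_{l+1}$ near $\xi-v$ by a step with the same integral changes $\bar u_{l+1}$ by $O(\rho^4)$. So (A.4) holds at time $l+1$, with $\xi$ replaced by $\xi-v+O(\rho^2)$ and $\chi$ by $\chi+v/2$. After $O(\eta N/\beta)<N$ further steps, $\chi$ exceeds $\xi^+$. We have then reached a quiet time with a front in $[N/3,N-1-\rho]$.

*Step 3: Retreat.* Start at any quiet time with a front in $[N/3,N-1-\rho]$. While $a(h\xi_l)>\eta$, rules (4.2) and (4.3) and Equation (A.2) show that the next time is quiet, and the front moves left. Let $l_1$ be the first time with $a(h\xi_l)\le\eta$. Let $l_2$ be the first time after $l_1$ with $\max\bar w_l\ge\tau/2$.

For $l_1\le l\le l_2$ we have $z_l\equiv0$, so the front keeps moving left. Once $a\{h(\xi_l+2)\}<-\eta$, rule (4.2) forces $w_{l+1}=1$ on $I_{l+1}$, and then $\max\bar w_{l+1}\ge2a_0$. Therefore $l_2-l_1=O(\eta N/\beta)$.

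During this period, at a point where $a>\eta$, $w_{l+1}$ can be positive only if $\bar w_l$ is. The support of $w$ thus enters that region by at most one unit per step. Consequently, the front and the support of $w_{l_2}$ lie within $O(\eta N/\beta)$ of $N/4$, where $a=O(\eta/\beta)$.

Some interval of length 2 carries $w_{l_2}$-mass at least $\tau/\{2K(0)\}$. By (A.2), some interval $[y,y+d]$ with $y\ge\xi_{l_2}+1-3\rho$ then carries mass at least $\tau d/\{6K(0)\}$. Put $\lambda=y-\xi_{l_2}-1+3\rho$. On $I_{l_2+1}+\lambda\subset[y,y+d+4\rho]$ we have $\bar u_{l_2}=0$ and, for small $\eta$,

$$\bar w_{l_2}\ge\frac{K(1/2)\,\tau d}{6K(0)}>a+\eta.$$

Hence $w_{l_2+1}=1$ there. By (A.3), we can reduce the offset $\lambda=O(\eta N/\beta)$ to zero in at most $8\lambda+1$ steps. We reach a time $l_3$ with $w_{l_3}=1$ on $I_{l_3}$ and $|h\xi_{l_3}-1/4|\le0.01$.

*Step 4: Advance.* Let $g_l=N-\xi_l-1$. Let $\omega_l$ be the integral of $w_l$ over $[\xi_l+1-3\rho,\ \xi_l+1+d]\cap[0,N]$, and let $l_4$ be the first time after $l_3$ with $\omega_l<\omega_*$.

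For $l_3\le l<l_4$ we have $\bar w_l\ge K(1-d/2)\omega_*=4\tau$ on $[\xi_{l+1}+2d,\xi_{l+1}+1]$. Thus $z_{l+1}=1$ there, and $\bar z_{l+1}(\xi_{l+1})\ge G(2d)>1/3$. By (A.1),

$$\xi_{l+2}\ge\xi_{l+1}+c_0\beta.\tag{A.5}$$

For these $l$ we also have $g_l\ge\omega_l-3\rho\ge\omega_*-3\rho$. Hence $l_4$ is finite. Moreover, $g_l\ge\omega_*-6\rho\ge\rho$ up to time $l_4+2$, so Step 1 applies throughout.

We claim that $g_{l_4}<d$. Otherwise (A.5) gives $I_l\subset[0,N]$ for all $l_3\le l\le l_4$. Then (A.3) gives $w_{l_4}=1$ on $I_{l_4}$, and $\omega_{l_4}\ge d/2>\omega_*$, a contradiction. Thus $l_3+1,\dots,l_4$ is a sweep, with $x_k=h\xi_k$.

By the claim and (A.2), $\omega_{l_4}$ is the total mass of $w_{l_4}$. Therefore $\bar w_{l_4}\le2K(0)\omega_*=a_0/4$. On $[N-2,N]$ we have $a\ge a_0/2>a_0/4+\tau+\eta$, and elsewhere (A.2) applies. So $w_{l_4+1}\equiv0$. The same argument gives $w_{l_4+2}\equiv0$, and (4.3) gives $z_{l_4+2}\equiv0$.

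Time $l_4+2$ is thus a starting point for Step 3, and Steps 3 and 4 alternate forever. Each of Steps 2–4 takes $O(N/\beta)$ iterations. ∎

### Proof of Proposition 2

Notation in this proof is local, and $\phi$ is the standard normal density. Let $\nu=\nu_1+\nu_2$, where each $\nu_j$ is a positive multiple of a normal density. Call a local extremum nondegenerate if its Hessian is definite.

*Step 1: A quadratic problem.* We show that

$$\mathcal E(\nu)=\int(1-y^2)\nu-\tfrac12\int\nu^2$$

has a nondegenerate local maximum in the six parameters of $\nu$. Let $\nu$ have mass $M$, and let $\nu/M$ have mean $\mu$ and standard deviation $s$. The quantity $Q=s\int(\nu/M)^2$, familiar from Epanechnikov (1969), depends only on the shape of $\nu$. We have

$$\mathcal E=M(1-\mu^2-s^2)-M^2Q/(2s).$$

Maximizing this concave quadratic in $M$ gives $s(1-\mu^2-s^2)^2/(2Q)$. The numerator has a nondegenerate local maximum at $\mu=0$, $s^2=1/5$. It remains to find a nondegenerate local minimum of $Q$.

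Parametrize the shape by weights $(1\pm p)/2$, means $\pm\sqrt t$, and variances $1\pm q$. Then $Q$ is proportional to

$$(1+t+pq-tp^2)^{1/2}\left\{\frac{(1+p)^2}{\sqrt{1+q}}+\frac{(1-p)^2}{\sqrt{1-q}}+2(1-p^2)e^{-t}\right\},$$

which is even in $(p,q)$. At $p=q=0$,

$$\frac{\partial\log Q}{\partial t}=\frac{e^t-1-2t}{2(1+t)(1+e^t)}.$$

This has a zero with positive slope at some $t\in(1,3/2)$, since $e<3$ and $e^{3/2}>4$. At this $t$, the quadratic part of $\log Q$ in $(p,q)$ is

$$\frac{pq-tp^2}{2(1+t)}+\frac{(1-e^{-t})p^2-pq+3q^2/8}{1+e^{-t}}=\frac{t(p-q)^2+(3-2t)q^2/8}{2(1+t)},$$

which is positive definite.

*Step 2: Two components above a flat background.* For $F>0$, put

$$\mathcal J(\nu)=\int\phi\log(1+\nu/F)-\int\nu.$$

Take $F=\phi(0)e^{-k}$ and rescale by $\nu(\sqrt{2k}\,y)=Fk\tilde\nu(y)$. Then

$$\frac{\mathcal J(\nu)}{F\sqrt{2k}\,k^2}=k^{-2}\int\big\{e^{k(1-y^2)}\log(1+k\tilde\nu)-k\tilde\nu\big\}\,dy\longrightarrow\mathcal E(\tilde\nu)\qquad(k\downarrow0).$$

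By dominated convergence, this limit is locally uniform in the parameters, together with two derivatives. So we may fix $F$ for which $\mathcal J$ has a nondegenerate local maximum.

Write $\nu_j=\exp(\lambda_j\cdot T)$, and denote the two integrals in $\mathcal J$ by $J_1(\lambda)$ and $J_0(\lambda)$. Both are convex. The moment vector of $(\nu_1,\nu_2)$ is $\nabla J_0$. The update

$$\int T\nu_j\ \longmapsto\ \int T\,\frac{\nu_j}{F+\nu}\,\phi,\qquad j=1,2,\tag{A.6}$$

sends $\nabla J_0$ to $\nabla J_1$. The maximum is a fixed point, and there $0\preceq\nabla^2J_1\prec\nabla^2J_0$. Hence the Jacobian $\nabla^2J_1(\nabla^2J_0)^{-1}$ is a strict contraction in the norm defined by $(\nabla^2J_0)^{-1}$. A small closed ellipsoid $\mathcal B_1$ is therefore mapped into its interior. This remains true when $F$ is replaced by any $F'$ in a small closed neighborhood of $F$.

*Step 3: Assembly.* Fix distinct points $y_1,\dots,y_4\in(-1,1)$ and a small $s>0$. The true mixture gives weight $s\phi(y_i)/F$ to $N(y_i,s^2)$. It divides the remaining weight equally between $N(-1,s^2)$ and $N(1,s^2)$.

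The fit has one broad component, with moment vector in a small closed ball $\mathcal B_0$ about $(1,0,1)$. For each $i$ it also has the two components $\{\phi(y_i)/F\}\,\nu_{ij}\{(y-y_i)/s\}$, $j=1,2$, where the moment vector of $(\nu_{i1},\nu_{i2})$ lies in $\mathcal B_1$. These changes of coordinates are linear in the moments, so $\mathcal B=\mathcal B_0\times\mathcal B_1^4$ is convex.

Let $s\to0$. Uniformly on $\mathcal B$, the update of the broad component tends to $(1,0,1)$. True components other than $N(y_i,s^2)$ contribute $O(s^{-3}e^{-c/s^2})$, for some $c>0$, to the rescaled moments of pair $i$. The update of that pair therefore tends to (A.6) with background level $F'=F\,b(y_i)/\phi(y_i)$, where $b$ is the weighted density of the broad component. Taking first $\mathcal B_0$ and then $s$ small proves the proposition. ∎

### A Uniform Law of Large Numbers

**Lemma 1.** Assume Conditions A and B, $h\to0$, and $nh/\log n\to\infty$, and let the true parameter functions be continuous. Let $\Theta$ be compact, and let $g$ be continuous on $\mathbb R\times\Theta$ with $|g(y,\theta)|\le\text{const}\cdot(1+y^2)$. For each $L$,

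$$\frac1n\sum_iK_h(X_i-x)\,g\{Y_i,\theta(X_i)\}-\int_0^1K_h(s-x)f(s)\,\mathrm E[g\{Y,\theta(s)\}|X=s]\,ds\to0$$

in probability, uniformly over $x\in[0,1]$ and all $(L/h)$-Lipschitz maps $\theta:[0,1]\to\Theta$. The same holds with the kernel factors removed. An arbitrary perturbation of $\theta(\cdot)$ within $\Theta$, of supremum norm at most $\varepsilon$, changes these sample averages uniformly by at most $e(\varepsilon)+o_P(1)$, where $e(\varepsilon)\to0$ as $\varepsilon\to0$.

*Proof.* Divide $[0,1]$ into $\lceil J/h\rceil$ equal cells $I$. Fix a function $g_0(y)$ bounded by a multiple of $1+y^2$. Given $X$, the variable $g_0(Y)$ is uniformly subexponential. By Bernstein's inequality, $(n|I|)^{-1}\sum_{X_i\in I}g_0(Y_i)$ deviates from its mean by a given amount with probability at most $2e^{-cnh}$. A union bound gives convergence uniformly over the cells.

Apply this to $1+y^2$, to $(1+y^2)1(|y|>B)$, and to $g(\cdot,\theta)$ for $\theta$ in a finite net. On each cell, $\theta(\cdot)$ and $hK_h(\cdot-x)$ vary by $O(1/J)$. Also, $g$ is uniformly continuous on $[-B,B]\times\Theta$. Taking $B$ large, and then $J$ large and the net fine, proves the convergence. The same truncation and uniform continuity give the last assertion. ∎

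### Proof of Theorem 1

*Step 1: The model and the initial value.* If $(C,C_0)=(3,6)$, the model is the core. If $C=C_0\ge12$, it consists of equally weighted blocks: the core, the mixture of Proposition 2, and $C-12$ single normal distributions. The blocks are translated by $0,D,2D,\dots$, and moments are taken about the origin of each block.

The second block receives nine fitted components. Each further block receives one, whose population update within that block is constant. Thus the true and fitted numbers of components both equal $C$. Every block other than the core has a compact convex trapping set, scaled by the weight of the block.

Choose $\alpha\le\tau/100$ so small that Proposition 1 applies with $\beta=\alpha^2/(2+2\alpha)$. This fixes $\eta$ and $\kappa_0$. Next choose $\delta\le\min(\eta/4,10/\kappa_0)$, subject to a further smallness requirement in Step 4. Then take, in order, $\gamma$ small, $D$ large, $\varepsilon$ small, and $n$ large. Let $P_c$ be the limiting weight of anchor $c$ as $\gamma\to0$. It does not depend on $\delta$.

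In the core, let $\theta^0(x)$ have weights $P_c$, means $(4,\ x-1/2,\ 1)$, and variances $\gamma(4,1,1/2)$. In each other block, let it be a constant in the image of the trapping set under the update. The weights then sum to one.

Let $\Theta$ be the compact set on which the other blocks lie in their trapping sets and the core satisfies

$$P_c/2\le\pi_c\le2P_c,\qquad|m_c-\mu_c|\le\gamma^{3/4},$$

$$V_1\in[3.8,4.2],\qquad V_2\in[\delta/2,2.1],\qquad V_3\in[0.9,1.2].$$

The blocks decouple as $D\to\infty$, uniformly on $\Theta$ and on the range of $\theta^0$. Indeed, for small fixed $c'>0$, an observation within $c'D$ of its own block's origin gives responsibility $O(e^{-cD^2})$ to the other blocks. The complementary event has a Gaussian tail. Since $T$ and the log-densities grow at most quadratically, the effect on expected moments and expected log-densities tends to zero.

*Step 2: The population E-step in the core.* Let $\gamma\to0$. Uniformly on $\Theta$, each anchor is assigned to its own component, up to an error exponentially small in $1/\gamma$. The limiting scores of the satellites are as follows.

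| | Component 1 | Component 2 | Component 3 |
|---|---|---|---|
| U | $64/V_1$ | $16/V_2$ | $25/V_3$ |
| W | $(4-y_W)^2/V_1$ | $y_W^2/V_2$ | $(1-y_W)^2/V_3$ |
| Z | $4/V_1$ | $4/V_2$ | $1/V_3$ |

On $\Theta$, component 1 beats component 3 for U, component 3 beats component 1 for W, and component 1 beats component 2 for Z, each by a fixed margin. The remaining comparisons are:

- U goes to component 2 if $V_2>V_1/4$, and to component 1 if $V_2<V_1/4$.
- W goes to component 3 if $V_3>V_2/\delta$, and to component 2 if $V_3<V_2/\delta$.
- Z goes to component 3 if $V_3>V_1/4$, and to component 1 if $V_3<V_1/4$.

The expected shares converge to 0 or 1 uniformly wherever the relevant difference is bounded away from zero. For the values (4.5),

$$\begin{aligned}V_2-V_1/4&=2(1+\alpha)\{\bar u-\tfrac12+\beta(\bar z-\tfrac14)\}+e_1,&&|e_1|\le2\delta,\\V_3-V_2/\delta&=(\bar w+5\alpha\bar z-a-10\bar u/\delta)/5,\\V_3-V_1/4&=(\bar w-\tau)/10+e_2,&&|e_2|\le3\alpha.\end{aligned}$$

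Put $\kappa=10/\delta$ and $\zeta=\delta\eta/100$. Whenever one of the rules (4.1)–(4.3) prescribes a value, the corresponding difference has the required sign with a fixed margin. This remains true if each $V_c$ is perturbed by at most $\zeta$.

At $\theta^0(x)$, the three scores are $(y-4)^2/4$, $(y-x+1/2)^2$, and $2(y-1)^2$. Each anchor again goes to its own component, W goes to component 2, and Z goes to component 1. Satellite U goes to component 2 for $x<1/2-\eta$ and to component 1 for $x>1/2+\eta$. This is (4.4).

*Step 3: The sample iteration.* We show by induction that, for all $l\ge0$:

(a) $\theta^{(l+1)}$ takes values in $\Theta$ and is $(L/h)$-Lipschitz, for a fixed $L$;

(b) its $V_c$ are within $\zeta$ of (4.5) evaluated at $(u_l,w_l,z_l)$, where these functions obey (4.1)–(4.4).

Let $M_c(\theta,x)=\mathrm E\{r_c(Y;\theta)T(Y)|X=x\}$. Apply Lemma 1 on a compact neighborhood of $\Theta$ and of the range of $\theta^0$. Since $f$ is uniformly continuous and positive,

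$$S_c^{(l+1)}=\overline{M_c\{\theta^{(l)}(\cdot),\cdot\}}+\text{error}.\tag{A.7}$$

On one event of probability tending to one, the error is below any prescribed constant, simultaneously for all inputs satisfying (a). The event does not depend on $l$. For $l=0$, the same holds with $\theta^0$ on the right side, provided $\varepsilon$ is small.

In a block other than the core, the update maps the trapping set into a compact subset of its interior. By convexity, averages of such values stay a fixed distance from the boundary. This distance absorbs the decoupling error and the error in (A.7).

In the core, let $u_l,w_l,z_l$ be the expected shares under $\theta^{(l)}(x)$, using $\theta^0$ when $l=0$. Round them to 0 or 1 wherever (4.1)–(4.4) prescribe a value. By Step 2 and the induction hypothesis, the rounding error tends to zero uniformly as $\gamma\to0$.

Apart from the decoupling and sampling errors, (A.7) gives component $c$ weight $P_c+O(\gamma)$ and mean $\mu_c+O(\gamma)$. Its variance is, up to $o(\gamma)+O(h)$, the anchor variance plus

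$$\sum_{\text{satellites }j}\frac{\text{weight of }j}{\text{weight of anchor }c}\,(\text{mean of }j-\mu_c)^2\times(\text{smoothed share of }j\text{ given to }c).$$

Substituting the entries of the table in Section 4.2 gives $\gamma$ times (4.5). The values (4.5) lie in the interior of the ranges defining $\Theta$. Because $D$, $\varepsilon$, and $n$ are chosen after $\gamma$, the remaining errors can be made negligible relative to $\gamma\zeta$. This proves (b) and membership in $\Theta$.

After division by $n$, the numerator and denominator of (2.2) are bounded and $O(1/h)$-Lipschitz. This holds for any responsibilities, by the cell bounds for $1+Y^2$ in the proof of Lemma 1. The denominator is bounded below, and $\theta$ is a smooth function of the moments on $\Theta$. This gives (a), with $L$ independent of the input. Interpolation from a grid of mesh $o(h)$ preserves the Lipschitz bound and adds only $o(1)$ to the errors. Part (i) follows, and Proposition 1 applies to $(u_l,w_l,z_l)$.

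*Step 4: The likelihood.* Let $H(\theta,x)=\mathrm E\{\log p(Y|\theta)|X=x\}$. We claim that, on $\Theta$,

$$\big|H(\theta,x)-H_0+\tfrac12P_2\log V_2\big|\le B,\tag{A.8}$$

where $H_0$ does not depend on $(\theta,x)$, and $B$ does not depend on $\delta$ once $\gamma$ is small and $D$ is large.

To see this, write the variance of anchor $c$ as $\gamma b_c$. The expected log-density of an observation from that anchor is

$$\log\pi_c-\tfrac12\log(2\pi\gamma V_c)-b_c/(2V_c)+o(1),$$

and $b_c/V_c\le2$. A satellite has weight $O(\gamma)$. Its expected log-density is at least $-O(1/\gamma)$, by considering component 1 alone, and at most $O[\log\{1/(\gamma\delta)\}]$. The other blocks contribute a bounded amount. This proves (A.8).

Consider a sweep $l,\dots,l'$. By (b), iterate $k+1$ satisfies

$$V_2(x)\le2\delta\ \text{ for }x\ge x_k+2h,\qquad V_2(x)\ge1\ \text{ for }x\le x_k-2h.\tag{A.9}$$

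Thus $V_2$ grows during the sweep by a factor of at least $1/(2\delta)$ on $[1/3,1-4h]$. On $[0,1/3]$ it shrinks by a factor of at most 2.1. By (A.8) and Lemma 1, $n^{-1}\mathcal L_n$ falls by at least

$$\tfrac12P_2\Pr(X\ge1/3)\log\frac1{2\delta}-2B-1-o_P(1).$$

For small $\delta$, this proves (iii).

Finally, fix $x\in[1/3,1-4h]$. The sweep passes from $x_k\le x-2h$ to $x_k\ge x+2h$ in at most $J=4/(c_0\beta)+2$ steps. By (A.8), (A.9), and Lemma 1 for constant maps, one of these steps lowers $n^{-1}\ell_n$ at $x$ by at least

$$\frac{\min f}{J}\left\{\tfrac12P_2\log\frac1{2\delta}-2B\right\}-o_P(1).$$

The remainder is uniform in $x$ and over sweeps. Since $J$, $P_2$, and $B$ do not depend on $\delta$, the bound exceeds $\Lambda$ for small $\delta$. Enlarging $A$ to allow for the shift of index proves (ii). ∎

### Proof of Corollary 1

The map $F$ is continuous, and with probability tending to one some $X_i$ lies in $[1/3,1-4h]$. If a limit point were fixed, the iterates would stay arbitrarily close to it throughout some block of $\lceil A/h\rceil$ iterations. This contradicts the variance inequality in (iii).

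Now suppose that $\Psi$ exists. We use the standard argument for ascent algorithms (see Wu 1983). By (i), the iterates have a limit point $\theta^\infty$, and the increasing sequence $\Psi(\theta^{(l)})$ converges. Continuity gives $\Psi(F\theta^\infty)=\Psi(\theta^\infty)$. Hence $\theta^\infty$ is a fixed point, which we have just excluded. ∎
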